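# A Short Proof of the Asymptotic Performance of Box-SOAV Optimization via a Change of Variables

Claude

*Autonomous unpublished manuscript*

***Abstract*—Hayakawa and Hayashi characterized the large system limit of box-constrained sum of absolute values (Box-SOAV) optimization by a scalar channel. Their theorem assumes an i.i.d. Gaussian measurement matrix, Gaussian noise, and a unique optimizer of a scalar max-min problem. Its proof rests on the convex Gaussian min-max theorem (CGMT). We give a short, self-contained proof under the same assumptions that uses neither CGMT nor any comparison theorem for Gaussian processes. After a small linear perturbation, a change of variables expresses the law of the estimate through a determinant. An elementary bound on this determinant dominates that law by the law of the minimizer of an auxiliary problem, up to a factor of order $\sqrt M$, where $M$ is the number of measurements. Chebyshev's inequality and one subgradient inequality then finish the proof. The argument applies to every minimizer and includes the noise-free case.**

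***Index Terms*—Discrete-valued vector reconstruction, convex optimization, asymptotic performance, area formula**

## I. Introduction

Many detection problems in communications ask for a vector over a finite alphabet, given noisy linear measurements of it. Box-SOAV optimization [1] is a convex relaxation of this task. It combines a box constraint with the SOAV regularizer of [2]. The main theorem of [1] states that, for large Gaussian systems, the entries of the estimate behave like the output of a scalar Gaussian channel followed by a proximity operator. The error rate formula and the quantizer design in [1] are derived from this theorem.

Results of this kind have been proved in several ways. The proof in [1], like the analysis of box relaxation in [3], uses CGMT [4]–[6], which is obtained from Gordon's inequality [7] and a minimax theorem. CGMT compares optimal *values*. To locate the minimizer, one finds the limiting value of an auxiliary problem and shows that it increases when the typical vectors are excluded. Refined forms of this argument are given in [8], [9]. Other proofs use the state evolution of approximate message passing [10] or leave-one-out expansions [11].

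Closest in method to the present paper is the Kac–Rice approach of Asgari, Montanari, and Saeed [12]; see also [13]. It covers general smooth losses and requires the limiting spectrum of the Hessian and the analysis of a rate function. Recently, Malik and Hassibi [14] compared the optimality conditions of the primary and auxiliary problems of CGMT, under the assumption that their solutions coincide.

In this paper, we compare the *minimizers* of the two problems directly, in finite dimension. At any fixed point, the value and gradient of the two losses are given by the same formulas, and only the law of one scalar differs. The Hessians differ in that a Wishart matrix is replaced by a multiple of its covariance. One determinant inequality accounts for both differences. The resulting comparison, Theorem III.2, is proved in full, and we have not found it in the literature. With it, the proof needs no Gaussian interpolation, minimax exchange, convergence of optimal values, or random matrix asymptotics. The only asymptotic step is Chebyshev's inequality for four sums of independent variables.

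Several ingredients are borrowed. The auxiliary problem is the one produced by CGMT [4], [5], with the norm of one Gaussian vector replaced by $\sqrt M$. Testing it against the vector predicted by the scalar channel follows the spirit of [8], [9]. Inverting the optimality condition to obtain the density of an estimator appears in [15] and, with a random linear perturbation, in [16], [17]. The parametrization by the proximity operator is Minty's [18], and the expected determinant identity in Appendix A is a special case of one in [19].

Section II fixes the model and states the tools. Section III presents the two theorems, which are proved in Sections IV and V. Section VI concludes, and two short calculations are placed in the appendices.

We write $\|\cdot\|$ for the Euclidean norm, $a_+=\max\{a,0\}$, and $p_H$ for the standard Gaussian density. The principal submatrix of $\boldsymbol B$ indexed by $I$ is $[\boldsymbol B]_I$, and an empty determinant equals $1$. For a closed convex function $\zeta$, the minimum and the minimizer of $\zeta(\boldsymbol u)+\frac12\|\boldsymbol u-\boldsymbol z\|^2$ are $\mathrm{env}_\zeta(\boldsymbol z)$ and $\mathrm{prox}_\zeta(\boldsymbol z)$.

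## II. Preliminaries

### A. Box-SOAV Optimization

Let $\mathcal R=\{r_1<\dots<r_L\}$. We observe $\boldsymbol y=\boldsymbol A\boldsymbol x+\boldsymbol v\in\mathbb R^M$, where $\boldsymbol x\in\mathcal R^N$, $\boldsymbol A$, and $\boldsymbol v$ are independent. The entries of $\boldsymbol A$ are i.i.d. $\mathcal N(0,1/N)$, and those of $\boldsymbol v$ are i.i.d. $\mathcal N(0,\sigma_{\rm v}^2)$ with $\sigma_{\rm v}\ge0$. As $N\to\infty$, we assume that $M/N\to\Delta\in(0,\infty)$ and that the fraction of entries of $\boldsymbol x$ equal to $r_\ell$ converges in probability to $p_\ell$. This includes i.i.d. entries with $\Pr(x_n=r_\ell)=p_\ell$.

Given $q_1,\dots,q_L\ge0$, let $f(s)=\sum_\ell q_\ell|s-r_\ell|$ for $s\in[r_1,r_L]$ and $f(s)=\infty$ otherwise. For vectors, let $f(\boldsymbol s)=\sum_nf(s_n)$. A Box-SOAV estimate $\hat{\boldsymbol x}$ is any minimizer of

$$\tfrac12\|\boldsymbol y-\boldsymbol A\boldsymbol s\|^2+f(\boldsymbol s)\tag{1}$$

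over the box $\mathcal B=[r_1,r_L]^N$.

### B. Area Formula

Besides elementary convexity and probability, we use two textbook facts [20, Ch. 3]. A locally Lipschitz map between Euclidean spaces is differentiable almost everywhere (Rademacher's theorem). If $Z:\mathbb R^N\to\mathbb R^N$ is Lipschitz, then $Z^{-1}(\boldsymbol\xi)$ is at most countable for almost every $\boldsymbol\xi$, and every Borel function $T\ge0$ satisfies the change of variables formula

$$\int\sum_{\boldsymbol t\in Z^{-1}(\boldsymbol\xi)}T(\boldsymbol t)\,d\boldsymbol\xi=\int T(\boldsymbol t)\,|\det DZ(\boldsymbol t)|\,d\boldsymbol t.\tag{2}$$

## III. Main Results

### A. Asymptotic Performance of Box-SOAV

Let $X$ take the value $r_\ell$ with probability $p_\ell$, and let $H\sim\mathcal N(0,1)$ be independent of $X$. For $\alpha,\beta>0$, define

$$F(\alpha,\beta)=\frac{\alpha\beta\sqrt\Delta}{2}+\frac{\sigma_{\rm v}^2\beta\sqrt\Delta}{2\alpha}-\frac{\beta^2}{2}-\frac{\alpha\beta}{2\sqrt\Delta}+\frac{\beta\sqrt\Delta}{\alpha}\,\mathrm E\left[\mathrm{env}_{\frac{\alpha}{\beta\sqrt\Delta}f}\Big(X+\frac{\alpha}{\sqrt\Delta}H\Big)\right].$$

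**Theorem III.1** ([1, Theorem III.1])**.** In the model of Section II-A, suppose that $\max_{\beta>0}\min_{\alpha>0}F(\alpha,\beta)$ has a unique optimizer $(\alpha^*,\beta^*)$. Put

$$\gamma=\frac{\alpha^*}{\beta^*\sqrt\Delta},\qquad \hat X=\mathrm{prox}_{\gamma f}\Big(X+\frac{\alpha^*}{\sqrt\Delta}H\Big).$$

Let $\psi:[r_1-r_L,r_L-r_1]\times\mathcal R\to\mathbb R$ be Lipschitz in its first argument. Then, for any choice of the minimizer $\hat{\boldsymbol x}$ of (1),

$$\operatorname*{plim}_{N\to\infty}\frac1N\sum_{n=1}^N\psi(\hat x_n-x_n,x_n)=\mathrm E\big[\psi(\hat X-X,X)\big].\tag{3}$$

*Proof:* See Section V. ∎

### B. Comparison of Minimizers

Fix $\boldsymbol x\in\mathcal R^N$. Write $\boldsymbol v=-\sigma_{\rm v}\tilde{\boldsymbol v}$ with $\tilde{\boldsymbol v}$ standard Gaussian and independent of $\boldsymbol A$, and set

$$\boldsymbol G=\big[\sqrt N\boldsymbol A\ \ \tilde{\boldsymbol v}\big],\qquad \boldsymbol\theta(\boldsymbol s)=\begin{bmatrix}(\boldsymbol s-\boldsymbol x)/\sqrt N\\ \sigma_{\rm v}\end{bmatrix}\in\mathbb R^{N+1}.$$

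Then $\boldsymbol G$ has i.i.d. standard Gaussian entries and $\boldsymbol G\boldsymbol\theta(\boldsymbol s)=\boldsymbol A\boldsymbol s-\boldsymbol y$. Let $\boldsymbol h\in\mathbb R^{N+1}$ be standard Gaussian. The primary problem, which is (1), and the auxiliary problem are

$$\text{(PO):}\quad\min_{\boldsymbol s\in\mathcal B}\ \Lambda_{\rm P}(\boldsymbol s)+f(\boldsymbol s),\qquad \Lambda_{\rm P}(\boldsymbol s)=\tfrac12\|\boldsymbol G\boldsymbol\theta(\boldsymbol s)\|^2,$$

$$\text{(AO):}\quad\min_{\boldsymbol s\in\mathcal B}\ \Lambda_{\rm A}(\boldsymbol s)+f(\boldsymbol s),\qquad \Lambda_{\rm A}(\boldsymbol s)=\tfrac12\big(\sqrt M\|\boldsymbol\theta(\boldsymbol s)\|-\boldsymbol h^{\mathsf T}\boldsymbol\theta(\boldsymbol s)\big)_+^2.$$

**Theorem III.2.** There is an absolute constant $C$ such that, for all $M,N\ge1$, all $\boldsymbol x\in\mathcal R^N$, and every relatively open set $\mathcal S\subset\mathcal B$,

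$$\Pr\big(\text{(PO) has a minimizer in }\mathcal S\big)\le C\sqrt M\,\Pr\big(\text{(AO) has a minimizer in }\overline{\mathcal S}\cup\{\Lambda_{\rm A}\le1\}\big).\tag{4}$$

*Proof:* See Section IV. ∎

The set $\{\Lambda_{\rm A}\le1\}$ accounts for the case of zero residual, in which (PO) may have many minimizers.

## IV. Proof of Theorem III.2

### A. Change of Variables

Fix $\boldsymbol G$ and $\boldsymbol h$, and let $\Lambda$ be either $\Lambda_{\rm P}$ or $\Lambda_{\rm A}$. Both are convex with Lipschitz gradient. For $\Lambda_{\rm A}$, this holds because its gradient with respect to $\boldsymbol\theta$ is positively homogeneous of degree one and Lipschitz on the unit sphere. Define

$$\boldsymbol s(\boldsymbol t)=\mathrm{prox}_f(\boldsymbol t),\qquad Z(\boldsymbol t)=\nabla\Lambda(\boldsymbol s(\boldsymbol t))+\boldsymbol t-\boldsymbol s(\boldsymbol t).$$

Recall that $\boldsymbol s=\boldsymbol s(\boldsymbol t)$ if and only if $\boldsymbol t-\boldsymbol s\in\partial f(\boldsymbol s)$. Hence $Z^{-1}(\boldsymbol\xi)$ consists of the points $\boldsymbol t=\boldsymbol s+\boldsymbol\xi-\nabla\Lambda(\boldsymbol s)$, where $\boldsymbol s$ ranges over the minimizers of the perturbed objective

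$$\Lambda(\boldsymbol s)+f(\boldsymbol s)-\boldsymbol\xi^{\mathsf T}\boldsymbol s,$$

and each such point has $\boldsymbol s(\boldsymbol t)=\boldsymbol s$. The minimizers form a nonempty convex set, so $Z^{-1}(\boldsymbol\xi)$ is nonempty and connected. For almost every $\boldsymbol\xi$ it is also countable. It is then a single point, and the perturbed minimizer $\boldsymbol s^{\boldsymbol\xi}$ is unique.

Let $\mathcal U=\mathcal S\cup\{\boldsymbol s\in\mathcal B:\Lambda(\boldsymbol s)<1\}$. Let $\pi(\delta)$ be the fraction of the ball $\|\boldsymbol\xi\|\le\delta$ on which $\boldsymbol s^{\boldsymbol\xi}\in\mathcal U$, and let $V_\delta$ be the volume of this ball. By (2),

$$\pi(\delta)=\frac1{V_\delta}\int\mathbb I\big(\|Z(\boldsymbol t)\|\le\delta,\ \boldsymbol s(\boldsymbol t)\in\mathcal U\big)\,|\det DZ(\boldsymbol t)|\,d\boldsymbol t.\tag{5}$$

We add the subscript P or A to $\mathcal U$ and $\pi$ to indicate the problem.

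The scalar map $\mathrm{prox}_f$ has finitely many affine pieces. Its slope is $0$ on the pieces with value in $\mathcal R$ and $1$ on the others. Thus, for $\boldsymbol t$ outside finitely many hyperplanes, $D\boldsymbol s(\boldsymbol t)$ is the coordinate projection onto $I=\{n:s_n(\boldsymbol t)\notin\mathcal R\}$. The $n$th column of $DZ(\boldsymbol t)$ is then the $n$th unit vector for $n\notin I$. Therefore

$$\det DZ(\boldsymbol t)=\det\big[\nabla^2\Lambda(\boldsymbol s(\boldsymbol t))\big]_I\tag{6}$$

whenever $\Lambda$ is smooth near $\boldsymbol s(\boldsymbol t)$ or $I$ is empty.

### B. Comparing (PO) and (AO) Pointwise

We show that, for each such $\boldsymbol t$, the expected integrand of (5) for (PO) is at most $C\sqrt M$ times that for (AO). The constant comes from the following lemma, in which $\chi_M$ is the density of the norm of a standard Gaussian vector in $\mathbb R^M$.

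**Lemma IV.1.** There is an absolute constant $C\ge1$ with the following property. If $\boldsymbol D$ and $\boldsymbol\Sigma$ are positive semidefinite matrices of the same size, $\boldsymbol g_1,\dots,\boldsymbol g_{M-1}$ are i.i.d. $\mathcal N(\boldsymbol 0,\boldsymbol\Sigma)$, and $\rho>0$, then

$$\chi_M(\rho)\,\mathrm E\det\Big(\boldsymbol D+\sum_{j=1}^{M-1}\boldsymbol g_j\boldsymbol g_j^{\mathsf T}\Big)\le C\sqrt M\,p_H(\rho-\sqrt M)\,\det\big(\boldsymbol D+\sqrt M\rho\,\boldsymbol\Sigma\big).$$

*Proof:* See Appendix A. ∎

Let $\boldsymbol\theta=\boldsymbol\theta(\boldsymbol s(\boldsymbol t))$, which is not random. If $\boldsymbol\theta=\boldsymbol 0$, then $\boldsymbol s(\boldsymbol t)=\boldsymbol x$, the set $I$ is empty, and both losses and their gradients vanish. The two integrands are then equal. Otherwise, put $\boldsymbol\omega=\boldsymbol\theta/\|\boldsymbol\theta\|$ and $\boldsymbol\Pi=\boldsymbol I-\boldsymbol\omega\boldsymbol\omega^{\mathsf T}$.

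*1) (PO):* Let $\rho=\|\boldsymbol G\boldsymbol\omega\|$, which has density $\chi_M$. Choose an orthogonal matrix $\boldsymbol O$, depending only on $\boldsymbol G\boldsymbol\omega$, that sends $\boldsymbol G\boldsymbol\omega$ to $\rho$ times the first unit vector. Since $\boldsymbol G\boldsymbol\Pi$ is independent of $\boldsymbol G\boldsymbol\omega$, the rows $\boldsymbol g_0,\dots,\boldsymbol g_{M-1}$ of $\boldsymbol O\boldsymbol G\boldsymbol\Pi$ are i.i.d. $\mathcal N(\boldsymbol 0,\boldsymbol\Pi)$ and independent of $\rho$. The rows of $\boldsymbol O\boldsymbol G$ are $\boldsymbol z=\rho\boldsymbol\omega+\boldsymbol g_0$ and $\boldsymbol g_1,\dots,\boldsymbol g_{M-1}$.

*2) (AO):* Let $\rho=\sqrt M-\boldsymbol h^{\mathsf T}\boldsymbol\omega$, which has density $p_H(\rho-\sqrt M)$. The vector $\boldsymbol g_0=-\boldsymbol\Pi\boldsymbol h$ is $\mathcal N(\boldsymbol 0,\boldsymbol\Pi)$ and independent of $\rho$. Again put $\boldsymbol z=\rho\boldsymbol\omega+\boldsymbol g_0$, which now equals $\sqrt M\boldsymbol\omega-\boldsymbol h$. Since the integrand is nonnegative, we may discard the event $\rho\le0$.

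For $\rho>0$, differentiation with respect to $\boldsymbol\theta$ gives the following.

| | Value | Gradient | Hessian |
|---|---|---|---|
| $\Lambda_{\rm P}$ | $\frac12\rho^2\Vert\boldsymbol\theta\Vert^2$ | $\rho\Vert\boldsymbol\theta\Vert\boldsymbol z$ | $\boldsymbol z\boldsymbol z^{\mathsf T}+\sum_{j=1}^{M-1}\boldsymbol g_j\boldsymbol g_j^{\mathsf T}$ |
| $\Lambda_{\rm A}$ | $\frac12\rho^2\Vert\boldsymbol\theta\Vert^2$ | $\rho\Vert\boldsymbol\theta\Vert\boldsymbol z$ | $\boldsymbol z\boldsymbol z^{\mathsf T}+\sqrt M\rho\,\boldsymbol\Pi$ |

Derivatives with respect to $\boldsymbol s$ are obtained by dropping the last coordinate and multiplying by $N^{-1/2}$ per derivative, in the same way for both problems.

The indicator in (5) depends only on the value and the gradient. It is therefore the same function of $(\rho,\boldsymbol g_0)$ in both problems. Fix $(\rho,\boldsymbol g_0)$ and apply Lemma IV.1 to (6), with $\boldsymbol D=[\boldsymbol z\boldsymbol z^{\mathsf T}]_I$ and $\boldsymbol\Sigma=[\boldsymbol\Pi]_I$. Multiplying by the indicator and integrating over $\rho>0$ and $\boldsymbol g_0$ proves the pointwise bound. Integrating over $\boldsymbol t$ then gives

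$$\mathrm E[\pi_{\rm P}(\delta)]\le C\sqrt M\,\mathrm E[\pi_{\rm A}(\delta)].\tag{7}$$

### C. Removing the Perturbation

As $\boldsymbol\xi\to\boldsymbol 0$, every cluster point of $\boldsymbol s^{\boldsymbol\xi}$ in the compact box minimizes $\Lambda+f$. Hence $\pi_{\rm P}(\delta)=1$ for small $\delta$ if all minimizers of (PO) lie in the relatively open set $\mathcal U_{\rm P}$. Likewise, $\pi_{\rm A}(\delta)=0$ for small $\delta$ if no minimizer of (AO) lies in $\overline{\mathcal U_{\rm A}}$. Since $0\le\pi\le1$, Fatou's lemma and (7) yield

$$\Pr\big(\text{all minimizers of (PO) lie in }\mathcal U_{\rm P}\big)\le C\sqrt M\,\Pr\big(\text{(AO) has a minimizer in }\overline{\mathcal U_{\rm A}}\big).\tag{8}$$

It remains to pass from all minimizers to any one of them. The optimal value of (PO) is locally Lipschitz in $\boldsymbol G$, so it is almost surely differentiable at $\boldsymbol G$. For each minimizer $\boldsymbol s$, with $\boldsymbol\theta=\boldsymbol\theta(\boldsymbol s)$, the function $\boldsymbol G'\mapsto\frac12\|\boldsymbol G'\boldsymbol\theta\|^2+f(\boldsymbol s)$ touches the optimal value from above at $\boldsymbol G$. Thus $(\boldsymbol G\boldsymbol\theta)\boldsymbol\theta^{\mathsf T}$ equals the gradient of the optimal value and is the same for all minimizers. The vector $\boldsymbol G\boldsymbol\theta$ is also the same for all of them, by strict convexity of $\|\cdot\|^2$.

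Consequently, almost surely, either the minimizer is unique or all minimizers have $\Lambda_{\rm P}=0$. In both cases, if one of them lies in $\mathcal S$, then all lie in $\mathcal U_{\rm P}$. Since $\overline{\mathcal U_{\rm A}}\subset\overline{\mathcal S}\cup\{\Lambda_{\rm A}\le1\}$, (8) implies (4). ∎

## V. Proof of Theorem III.1

The assumption on $F$ enters only through the next lemma.

**Lemma V.1.** Under the assumptions of Theorem III.1, $W=\hat X-X$ satisfies

$$\sigma_{\rm v}^2+\mathrm E[W^2]=(\alpha^*)^2,\qquad \mathrm E[HW]=\alpha^*\sqrt\Delta-\beta^*.$$

*Proof:* See Appendix B. ∎

Choose $\eta_N\to0$ such that, with probability tending to one, the symbol frequencies of $\boldsymbol x$ are within $\eta_N$ of $p_1,\dots,p_L$. We condition on such an $\boldsymbol x$. All estimates below are uniform in it. Write $\Psi(\boldsymbol s)=\frac1N\sum_n\psi(s_n-x_n,x_n)$, and let $\bar\psi$ be the right-hand side of (3).

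### A. Minimizers of (AO)

Define the vector predicted by the scalar channel,

$$\bar s_n=\mathrm{prox}_{\gamma f}\Big(x_n+\frac{\alpha^*}{\sqrt\Delta}h_n\Big)\quad(n=1,\dots,N),\qquad\bar{\boldsymbol\theta}=\boldsymbol\theta(\bar{\boldsymbol s}).$$

Each of the four quantities

$$\|\bar{\boldsymbol\theta}\|^2,\qquad \boldsymbol h^{\mathsf T}\bar{\boldsymbol\theta}/\sqrt N,\qquad\|\boldsymbol h\|^2/N,\qquad\Psi(\bar{\boldsymbol s})$$

is a sum of independent terms and has variance $O(1/N)$. By Lemma V.1, their means tend to $(\alpha^*)^2$, $\alpha^*\sqrt\Delta-\beta^*$, $1$, and $\bar\psi$, respectively. Let $\mathcal E$ be the event that all four are within $N^{-1/8}$ of their means. Chebyshev's inequality gives $\Pr(\mathcal E^{\rm c})=O(N^{-3/4})$.

We now work on $\mathcal E$, where all $o(1)$ and $O(1)$ terms have deterministic bounds. Put

$$b(\boldsymbol\theta)=\big(\sqrt M\|\boldsymbol\theta\|-\boldsymbol h^{\mathsf T}\boldsymbol\theta\big)/\sqrt N,\qquad\bar{\boldsymbol\omega}=\bar{\boldsymbol\theta}/\|\bar{\boldsymbol\theta}\|,$$

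so that $\Lambda_{\rm A}=\frac N2b_+^2$. The function $b$ is positively homogeneous and $O(1)$-Lipschitz. Moreover, $\|\bar{\boldsymbol\theta}\|=\alpha^*+o(1)$ and $b(\bar{\boldsymbol\theta})=\beta^*+o(1)$.

Let $\boldsymbol s$ be any minimizer of (AO), and let $\boldsymbol\theta=\boldsymbol\theta(\boldsymbol s)$. The box constraint gives $\|\boldsymbol\theta\|=O(1)$. By the definition of $\bar s_n$, we have $\beta^*h_n-(\bar s_n-x_n)/\gamma\in\partial f(\bar s_n)$. Since the last entry of $\boldsymbol\theta-\bar{\boldsymbol\theta}$ is zero, the subgradient inequality reads

$$\begin{aligned}\frac{f(\boldsymbol s)-f(\bar{\boldsymbol s})}N&\ge\beta^*\Big(\frac{\boldsymbol h}{\sqrt N}-\frac{\sqrt\Delta}{\alpha^*}\bar{\boldsymbol\theta}\Big)^{\mathsf T}(\boldsymbol\theta-\bar{\boldsymbol\theta})\\&=\beta^*\Big\{\sqrt\Delta\big(\|\boldsymbol\theta\|-\bar{\boldsymbol\omega}^{\mathsf T}\boldsymbol\theta\big)-b(\boldsymbol\theta)+\beta^*\Big\}+o(1).\end{aligned}$$

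By optimality of $\boldsymbol s$, the left-hand side is at most $\frac12(\beta^*)^2-\frac12b(\boldsymbol\theta)_+^2+o(1)$. Using $b\le b_+$, we obtain

$$\tfrac12\big(b(\boldsymbol\theta)_+-\beta^*\big)^2+\beta^*\sqrt\Delta\,\big(\|\boldsymbol\theta\|-\bar{\boldsymbol\omega}^{\mathsf T}\boldsymbol\theta\big)\le o(1).\tag{9}$$

Both terms on the left are nonnegative. Hence $b(\boldsymbol\theta)=\beta^*+o(1)$ and

$$\big\|\boldsymbol\theta-\|\boldsymbol\theta\|\bar{\boldsymbol\omega}\big\|^2=2\|\boldsymbol\theta\|\big(\|\boldsymbol\theta\|-\bar{\boldsymbol\omega}^{\mathsf T}\boldsymbol\theta\big)=o(1).$$

The second relation gives

$$b(\boldsymbol\theta)=\|\boldsymbol\theta\|\,b(\bar{\boldsymbol\omega})+o(1)=\|\boldsymbol\theta\|\,\beta^*/\alpha^*+o(1).$$

Comparing this with the first, we find $\|\boldsymbol\theta\|=\alpha^*+o(1)$. Therefore $\|\boldsymbol s-\bar{\boldsymbol s}\|/\sqrt N=\|\boldsymbol\theta-\bar{\boldsymbol\theta}\|=o(1)$. Since $\psi$ is Lipschitz, every minimizer of (AO) satisfies, on $\mathcal E$,

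$$\Psi(\boldsymbol s)=\bar\psi+o(1),\qquad\Lambda_{\rm A}(\boldsymbol s)=\tfrac N2\big((\beta^*)^2+o(1)\big).\tag{10}$$

### B. Applying the Comparison

Fix $\varepsilon>0$, and take $\mathcal S=\{\boldsymbol s\in\mathcal B:|\Psi(\boldsymbol s)-\bar\psi|>\varepsilon\}$. For large $N$, (10) shows that on $\mathcal E$ no minimizer of (AO) lies in $\overline{\mathcal S}\cup\{\Lambda_{\rm A}\le1\}$. Theorem III.2 now gives

$$\Pr\big(\text{(1) has a minimizer in }\mathcal S\big)\le C\sqrt M\,\Pr(\mathcal E^{\rm c})=O(N^{-1/4}).$$

Averaging over $\boldsymbol x$ proves (3). ∎

## VI. Conclusion

We have proved the main theorem of [1], under its original assumptions, by comparing the laws of two minimizers. The comparison consists of a change of variables and one determinant inequality. Its loss is only of order $\sqrt M$, so a variance bound suffices for the asymptotic analysis. The argument uses the squared loss and the Gaussian law of both the matrix and the noise, and it does not replace CGMT for general losses. Whether a similar pointwise comparison holds for such losses is left for future work.

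## Appendix A: Proof of Lemma IV.1

Put $m=M-1$ and $\kappa=\sqrt M\rho$, and write $\det(\boldsymbol D+\lambda\boldsymbol\Sigma)=\sum_jc_j\lambda^j$. All $c_j$ are nonnegative. Indeed, for invertible $\boldsymbol\Sigma$ the polynomial is $\det\boldsymbol\Sigma\prod_i(\lambda+\mu_i)$, where $\mu_i\ge0$ are the eigenvalues of $\boldsymbol\Sigma^{-1/2}\boldsymbol D\boldsymbol\Sigma^{-1/2}$. The general case follows by continuity.

For any square matrix $\boldsymbol B$, we have $\det(\boldsymbol B+\boldsymbol g\boldsymbol g^{\mathsf T})=\det\boldsymbol B+\boldsymbol g^{\mathsf T}\mathrm{adj}(\boldsymbol B)\boldsymbol g$, and the derivative of $\det$ at $\boldsymbol B$ in the direction $\boldsymbol\Sigma$ is $\mathrm{tr}(\mathrm{adj}(\boldsymbol B)\boldsymbol\Sigma)$. Thus, for $\boldsymbol g\sim\mathcal N(\boldsymbol 0,\boldsymbol\Sigma)$,

$$\mathrm E\det(\boldsymbol B+\lambda\boldsymbol\Sigma+\boldsymbol g\boldsymbol g^{\mathsf T})=(1+\partial_\lambda)\det(\boldsymbol B+\lambda\boldsymbol\Sigma).$$

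We apply this $m$ times, set $\lambda=0$, and use $\kappa^{m-j}/(m-j)!\le e^\kappa$ to get

$$\mathrm E\det\Big(\boldsymbol D+\sum_{j=1}^m\boldsymbol g_j\boldsymbol g_j^{\mathsf T}\Big)=\sum_{j\le m}\frac{m!}{(m-j)!}\,c_j\le\frac{m!\,e^\kappa}{\kappa^m}\det(\boldsymbol D+\kappa\boldsymbol\Sigma).$$

Finally, $\chi_M(\rho)=\rho^me^{-\rho^2/2}/\big(2^{M/2-1}\Gamma(M/2)\big)$ gives

$$\chi_M(\rho)\,\frac{m!\,e^\kappa}{\kappa^m}=\frac{\sqrt{2\pi}\,e^{M/2}\,\Gamma(M)}{2^{M/2-1}M^{(M-1)/2}\,\Gamma(M/2)}\;p_H(\rho-\sqrt M).$$

By Stirling's formula, the fraction on the right is asymptotic to $2\sqrt{\pi M}$. It is therefore at most $C\sqrt M$ for all $M\ge1$. ∎

## Appendix B: Proof of Lemma V.1

Expanding the square in the Moreau envelope gives

$$F(\alpha,\beta)=\frac{\beta\sqrt\Delta}2\Big(\alpha+\frac{\sigma_{\rm v}^2}\alpha\Big)-\frac{\beta^2}2+\mathrm E\min_w\Big\{\frac{\beta\sqrt\Delta}{2\alpha}w^2-\beta Hw+f(X+w)\Big\}.$$

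This is convex in $\alpha$, because $w^2/\alpha$ is jointly convex. The inner minimizer $W_{\alpha,\beta}$ is unique, bounded, and continuous in $(\alpha,\beta)$, and it equals $W$ at $(\alpha^*,\beta^*)$. We may therefore differentiate with $w$ held at $W_{\alpha,\beta}$ and use dominated convergence. With $\nu=\sigma_{\rm v}^2+\mathrm E[W_{\alpha,\beta}^2]$, this gives the continuous derivatives

$$\partial_\alpha F=\frac{\beta\sqrt\Delta}2\Big(1-\frac\nu{\alpha^2}\Big),\qquad\partial_\beta F=\frac{\sqrt\Delta}2\Big(\alpha+\frac\nu\alpha\Big)-\beta-\mathrm E[HW_{\alpha,\beta}].$$

It suffices to show that both vanish at $(\alpha^*,\beta^*)$.

The first vanishes because $\alpha^*$ minimizes $F(\cdot,\beta^*)$. This minimizer is unique by assumption. By convexity and continuity, $F(\cdot,\beta)$ then has a minimizer $\alpha_\beta$ for $\beta$ near $\beta^*$, and $\alpha_\beta\to\alpha^*$ as $\beta\to\beta^*$. The optimality of $\beta^*$ and of $\alpha^*$ gives

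$$F(\alpha_\beta,\beta)\le F(\alpha^*,\beta^*)\le F(\alpha_\beta,\beta^*).$$

By the mean value theorem, $(\beta-\beta^*)\,\partial_\beta F(\alpha_\beta,\beta')\le0$ for some $\beta'$ between $\beta$ and $\beta^*$. Letting $\beta\to\beta^*$ from each side shows that $\partial_\beta F(\alpha^*,\beta^*)=0$. ∎
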